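# Sliding-Window Decoding of QC LDPC Codes Over the BEC: The Worst-Case Window for Near-ML Bit Error Rate Is Quadratic in the Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The window size that wrap-around sliding-window decoding of quasi-cyclic (QC) low-density parity-check (LDPC) codes needs in order to approach maximum-likelihood (ML) decoding on the binary erasure channel is studied. For every code with $c$ bits per block and syndrome memory $\mu$, a window of $O(c\mu^2/\eta^2)$ blocks is shown to bring the bit error rate within $\eta$ of the ML value, at all erasure probabilities bounded away from one. A frame error rate guarantee with additional logarithmic factors is also derived.

For the bit error rate, the order $c\mu^2$ is shown to be optimal in the worst case. Irregular rate-$1/2$ codes with one large fixed base matrix and arbitrarily large memory are constructed. At suitable erasure probabilities just below $1/2$, ML decoding recovers almost all erasures, while a window of $W$ blocks recovers almost none, for $W$ from $\mu^{7/4}$ up to a small constant times $c\mu^2$. This holds for any number of passes, provided that the ratio of the code length to the window length lies between a large constant and $\exp(\alpha c\mu^2/W)$, where $\alpha>0$ is a constant. For decoders that observe only a window around each bit, the upper limit on the length is not needed.

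## I. Introduction

On the binary erasure channel (BEC), ML decoding of a linear code is a problem of linear algebra, and for very long codes its cost is the main obstacle to using it. A QC LDPC code is a tail-biting (TB) convolutional code, so its parity-check matrix is a cyclic band matrix. Bocharova, Kudryashov, Skachek, Rosnes, and Ytrehus [1] exploited this structure in their sliding-window near-ML (SWML) decoder. It solves the parity-check equations inside a window of $W$ blocks and moves the window around the codeword until no further progress is made. For a fixed window, one pass takes time linear in the code length.

The evidence in [1] that this decoder is near-ML comes from simulations. The tabulated windows are between about two and seven times the syndrome memory $\mu$, and the performance is seen to approach that of ML decoding as $W$ grows. This leaves open whether any window size guarantees near-ML performance for all codes of a given memory, and whether a multiple of $\mu$ is enough.

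Earlier analyses of window decoding concern particular ensembles or particular codes. For random trellis codes at a fixed rate below capacity, a truncation length proportional to the constraint length suffices [2]. Window decoding of erasures for maximum distance profile codes is studied in [3]. Windowed belief propagation (BP) for terminated spatially coupled ensembles is analyzed in [4], in the limit of infinitely large blocks. The closest precedent for a quadratic law is due to Gullans et al. [5]. Using numerical evidence and a fluctuation argument of Imry–Ma type [6], they find that one-dimensional random quantum encoders on $N$ qubits need depth of order $\sqrt N$ at the erasure capacity. The check weights of those codes grow with the depth. None of these works gives a guarantee for an arbitrary QC code, or a lower bound on the window for codes with a fixed base matrix.

In this paper, we determine the order of the worst-case window for the bit error rate (BER). We prove that for every QC code with $c$ bits per block, the BER of SWML decoding exceeds that of ML decoding by at most $\mu\sqrt{c/W}$ at each erasure probability $\varepsilon\le 1/2$. We also give a bound for the frame error rate (FER).

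The main result is a matching construction. Its base matrix is large but fixed, so the row and column weights stay bounded as $\mu\to\infty$. For suitable lengths and erasure probabilities near capacity, windows of up to $\kappa c\mu^2$ blocks recover almost nothing, while ML decoding recovers almost everything. Here $\kappa>0$ depends only on the required accuracy. Additional passes and redundant parity checks within the window do not help.

The proof of the BER upper bound compares two boundary conditions in the manner of Aizenman and Wehr [7], and uses the area property of the BEC [8]. The construction is a normal realization [9] on a graph that is locally a three-dimensional lattice. It is motivated by the relation between random tensor networks and Ising models [5], [10].

For its analysis, we adapt the argument of Ding and Zhuang [11] for the random-field Ising model, with the coarse-graining of Chalker [12] and of Fisher, Fröhlich, and Spencer [13]. Two further ingredients are needed for codes. Self-duality takes the place of the spin-flip symmetry, and a counting argument controls accidental linear dependencies over $\mathbb F_2$.

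Section II fixes the notation, and Section III describes the codes. The lower and upper bounds are stated in Section IV. Their consequences for window sizes and thresholds are given in Section V, and Section VI concludes. The longer proofs are in Appendices A–C.

## II. Preliminaries

Let $H(D)=H_0+H_1D+\dots+H_\mu D^\mu$, $\mu\ge1$, be a binary $(c-b)\times c$ matrix whose entries are zeros or monomials. Its *base matrix* is $H(1)$. The QC LDPC code of TB length $M$ has length $n=Mc$. It consists of the sequences of blocks $x_0,\dots,x_{M-1}\in\mathbb F_2^c$ such that
$$H_0x_l^{\rm T}+H_1x_{l+1}^{\rm T}+\dots+H_\mu x_{l+\mu}^{\rm T}=0\qquad\text{for all } l \bmod M .$$

A *window* is a cyclic interval of $W$ blocks, $\mu<W\le M$. Its *window equations* are the $(W-\mu)(c-b)$ checks for which $l,\dots,l+\mu$ is a subinterval of the window.

An erased bit $i$ is determined by a set of checks if and only if no solution supported on the erased positions is nonzero at $i$. Equivalently, some linear combination of the checks has $i$ as its only erased position.

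The ML decoder recovers all bits determined by the full set of checks. The SWML decoder first runs BP. It then visits the $M$ windows in cyclic order, and in each one it recovers all bits determined by the window equations. It makes at least one full pass.

We denote by $P_b^{\rm ML}(\varepsilon)$ and $P_b^W(\varepsilon)$ the expected fractions of the $n$ bits that the two decoders leave erased. The probabilities that at least one bit is left erased are $P_e^{\rm ML}(\varepsilon)$ and $P_e^W(\varepsilon)$. A decoder has *radius* $W$ if it never outputs a wrong value and its decision on block $l$ depends only on the channel outputs in blocks $l-W,\dots,l+W$.

We use two standard facts. First, let $\mathcal C$ be a self-dual code of length $\ell$, and let $\mathcal C(Z)$ be its subcode supported on $Z$. Then
$$\dim\mathcal C(Z)-\dim\mathcal C(Z^{\rm c})=|Z|-\ell/2. \tag{1}$$
Indeed, $\mathcal C(Z)$ is the dual of the restriction of $\mathcal C$ to $Z$, and that restriction has dimension $\ell/2-\dim \mathcal C(Z^{\rm c})$.

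Second, let $\varphi$ be a function of $N$ independent bits that changes by at most $1$ when one bit is changed. By McDiarmid's inequality [14],
$$\Pr(\varphi\ge {\rm E}\varphi+u)\le e^{-2u^2/N},\qquad u\ge0. \tag{2}$$

Logarithms are natural, and $C$ denotes absolute constants whose values may differ from line to line.

## III. Self-dual QC LDPC codes with a fixed base matrix

### A. The component code

Fix $0<\lambda<1/240$, and let $m$ be even. Put $t=\lfloor\lambda m\rfloor$ and $j=\lceil 3/\lambda\rceil$. The component code has length $\ell=m+6t$. Its first $m$ coordinates are called *bits*, and the others form six *states* of $t$ coordinates each.

*Lemma 1:* For all sufficiently large even $m$, there is a binary self-dual code $\mathcal B$ of length $\ell$ with the following properties.

- (B1) Every nonzero word has at least $m/20$ nonzero bits.
- (B2) Every subcode of dimension at least $j$ vanishes identically on fewer than $m/2+4t$ bits.

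*Proof:* A self-orthogonal code of dimension $d$ that contains the all-one word lies in exactly $\prod_{i=1}^{\ell/2-d}(2^i+1)$ self-dual codes [15, Ch. 19, §6]. Hence a given $d$-dimensional space not containing the all-one word lies in a uniformly random self-dual code with probability at most $2^{-d(\ell/2-d)}$.

The expected number of nonzero words of weight at most $\ell/10$ is therefore at most $2^{0.47\ell+1-\ell/2}$. The expected number of $j$-dimensional subcodes with support size at most $\ell/2-t$ is at most
$$2^{\ell}\,2^{j(\ell/2-t)}\,2^{-j(\ell/2-j)}=2^{\ell-jt+j^2}.$$
Both quantities tend to zero. Finally, $\ell/10-6t\ge m/20$ and $\ell/2+t=m/2+4t$. ∎

By (B1), the states of a word of $\mathcal B$ are linear functions of its bits. Since $\mathcal B^\perp=\mathcal B$ has no nonzero word supported on the states, every value of the six states occurs. The subcode $\mathcal B_0$ with zero states thus has dimension $m/2-3t$.

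### B. The QC code

Let $L=3^q$ with $q\ge1$. Let $\mathcal G$ be the graph on $\mathbb Z$ with edges $\{v,v+a\}$, $a\in\{1,L,L^2\}$. Its vertices are called *sites*. We order the six edges at a site in the same way at every site. Each site carries $m$ bits, each edge carries a state in $\mathbb F_2^t$, and the bits and states at each site must form a word of $\mathcal B$.

Take the sites modulo $2M$, where $M>L^2$, and let $\mathcal C$ be the set of bit sequences that extend to a valid assignment. The states are not transmitted. A basis of $\mathcal C$ consists of the following words, chosen in a translation-invariant way:

- for each site, a basis of $\mathcal B_0$ placed at that site;
- for each edge and each unit vector of $\mathbb F_2^t$, a word supported on the two endpoints, with this state on the edge and all other states zero.

There are $(m/2-3t)+3t=m/2$ basis words per site. For two words of $\mathcal C$, sum the orthogonality relations of $\mathcal B$ over all sites. Each edge contributes twice and cancels, so the two words are orthogonal. Thus $\mathcal C$ is self-dual, and the basis is a parity-check matrix.

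Let block $l$ consist of the sites $2l$ and $2l+1$. The steps $1,L,L^2$ are odd, so each basis word involves at most one even site and at most one odd site. Consequently, all entries of $H(D)$ are zeros or monomials. The parameters are
$$c=2m,\qquad b=m,\qquad \mu=(L^2+1)/2 ,$$
and the base matrix does not depend on $q$.

### C. Codewords covered by a random set

For a finite set $A\subset\mathbb Z$, let $\partial A$ be the set of edges of $\mathcal G$ with exactly one endpoint in $A$. For a set $F$ of bit positions, let $K(A,F)$ be the space of valid assignments on $A$ whose bits are supported on $F$ and whose states on $\partial A$ are zero.

Let $\Lambda$ be an interval of $w$ sites. If $w+L^2\le 2M$, then $K(\Lambda,F)$ is the subcode of $\mathcal C$ supported on the positions of $F$ in $\Lambda$. A *cluster* of $F$ in $\Lambda$ is a connected component of the set of sites at which some word of $K(\Lambda,F)$ is nonzero. Its *span* is the difference between its largest and smallest sites. All states on the boundary of a cluster vanish, so a word of $K(\Lambda,F)$ restricted to a cluster is again a codeword.

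*Lemma 2:* For every $\eta\in(0,1)$ there are $\lambda,\theta\in(0,1)$ and $m_0$ such that the following holds for every even $m\ge m_0$ and all sufficiently large $q$. Suppose that
$$L^{3.4}\le w\le\theta^2mL^4,\qquad 0\le\delta\le\theta L^2/w ,$$
and let $F$ contain each bit position of $\Lambda$ independently with probability $1/2+\delta$.

- (a) Each site belongs to a cluster of $F$ with probability at most $\eta$.
- (b) With probability at least $1-3\exp(-\theta mL^4/w)$, there is no position $i$ such that $F\cup\{i\}$ has a cluster of span at least $w/10$.

*Proof:* See Appendix A. ∎

*Remark.* The scale $mL^4$ has a simple informal explanation. The zero states at the two ends of $\Lambda$ impose of order $tL^2$ extra constraints. The size of $F$ fluctuates by about $\sqrt{mw}$, which can compensate for them only when $w$ is of order $mL^4$.

## IV. Error probability bounds for window decoding

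### A. Lower bound

*Theorem 1:* For every $\eta\in(0,1/4)$ there are $\alpha,\kappa>0$ and $c_0$ with the following property. For every $c\ge c_0$ divisible by $4$, there is a $(c/2)\times c$ base matrix such that, for all sufficiently large $q$, some $H(D)$ with this base matrix and with syndrome memory $\mu=(9^q+1)/2$ satisfies (i)–(iii) whenever
$$\mu^{7/4}\le W\le\kappa c\mu^2,\qquad M\ge \frac W\kappa,\qquad \frac{\alpha\mu}{W}\le\frac12-\varepsilon\le\frac{2\alpha\mu}{W}. \tag{3}$$

- (i) $P_b^{\rm ML}(\varepsilon)\le\eta$.
- (ii) Every decoder of radius $W$ has BER at least $\varepsilon-\eta$.
- (iii) If also $M\le W\exp(\alpha c\mu^2/W)$, then $P_b^W(\varepsilon)\ge\varepsilon-\eta$ for any number of passes. The same bound holds for every procedure that repeatedly recovers a bit from a dual codeword supported on at most $W$ consecutive blocks.

The range of $M$ in (iii) is nonempty.

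*Proof:* See Appendix B. ∎

The BER without any decoding is $\varepsilon$. Thus the separation in Theorem 1 is the largest possible, up to $2\eta$.

### B. Upper bounds for general QC codes

The next two theorems hold for every $H(D)$, even when its entries are not monomials. One pass of the decoder suffices.

*Theorem 2:* For $\mu<W\le M$ and $0<\varepsilon<1$,
$$P_b^W(\varepsilon)\le P_b^{\rm ML}(\varepsilon)+(c-b)\,\mu\sqrt{\frac{\varepsilon}{(1-\varepsilon)\,cW}}\;. \tag{4}$$
Moreover, for $0<\delta\le1-\varepsilon$,
$$P_b^W(\varepsilon)\le P_b^{\rm ML}(\varepsilon+\delta)+\frac{2\mu}{\delta W}\;. \tag{5}$$

*Proof:* Fix a window, and put $N=Wc$ and $\sigma=\mu(c-b)$. Let $V_0$ be the space of codewords supported in the window, and let $V_1\supseteq V_0$ be the solution space of the window equations. At most $2\sigma$ other checks meet the window, so $\dim V_1/V_0\le2\sigma$.

Let $E$ be the set of erasures in the window. For $a=0,1$, let $f_a(E)$ be the dimension of the subspace of $V_a$ supported on $E$. Then
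$$0\le f_1-f_0\le2\sigma. \tag{6}$$
The difference $f_a(E\cup\{i\})-f_a(E\setminus\{i\})$ is the indicator that some vector of $V_a$ supported on $E\cup\{i\}$ is nonzero at $i$. Let $h_a(\varepsilon)$ be its expectation, averaged over the $N$ positions. The function $h_a$ is nondecreasing, and
$$\frac{d}{d\varepsilon}{\rm E}f_a=Nh_a(\varepsilon).$$

An erased bit whose indicator for $V_0$ equals $1$ cannot be recovered by any decoder. An erased bit whose indicator for $V_1$ equals $0$ is recovered no later than the visit to this window. Averaging over all windows gives
$$\varepsilon h_0(\varepsilon)\le P_b^{\rm ML}(\varepsilon)\le P_b^W(\varepsilon)\le\varepsilon h_1(\varepsilon). \tag{7}$$

By (6), the standard deviation of $f_1-f_0$ is at most $\sigma$. Differentiating the product measure and applying the Cauchy–Schwarz inequality, we obtain
$$N(h_1-h_0)=\frac{{\rm Cov}(f_1-f_0,|E|)}{\varepsilon(1-\varepsilon)}\le\sigma\sqrt{\frac{N}{\varepsilon(1-\varepsilon)}}\;.$$
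Together with (7), this proves (4).

By (6), the integral of $h_1-h_0$ over $[\varepsilon,\varepsilon+\delta]$ is at most $2\sigma/N\le 2\mu/W$. Monotonicity then yields
$$h_1(\varepsilon)\le h_0(\varepsilon+\delta)+\frac{2\mu}{\delta W}\;, \tag{8}$$
and (5) follows from (7). ∎

*Theorem 3:* Let $0<\varepsilon<1$, $0<\eta\le1$, and $\tau\ge1$. If
$$\frac{256\,c\mu^2\tau^3}{\eta^2(1-\varepsilon)^2}\le W\le M,$$
then
$$P_e^W(\varepsilon)\le(1+\eta)\left(P_e^{\rm ML}(\varepsilon)+3\mu n\,e^{-\tau}\right).$$

*Proof:* See Appendix C. ∎

In particular, the choice $\tau=\log\big(3\mu n/(\eta P_e^{\rm ML})\big)$ gives a window for which the FER is within a factor $(1+\eta)^2$ of the ML value.

## V. Window sizes and thresholds

Let $W^*(c,\mu,\eta)$ be the smallest $W>\mu$ such that $P_b^W(\varepsilon)\le P_b^{\rm ML}(\varepsilon)+\eta$ for all $\varepsilon\le1/2$ and all QC LDPC codes with $c$ bits per block, syndrome memory at most $\mu$, and $M\ge W$.

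*Corollary 1:* For every $\eta\in(0,1/2)$ there is $\kappa'>0$ such that, for all sufficiently large $c$ divisible by $4$ and all $\mu\ge\mu_0(c,\eta)$,
$$\kappa'c\mu^2\le W^*(c,\mu,\eta)\le\left\lceil c\mu^2/\eta^2\right\rceil .$$

*Proof:* The upper bound follows from (4). For the lower bound, apply Theorem 1 with $(1/2-\eta)/3$ in place of $\eta$. Take the largest memory $\mu'\le\mu$ of the form $(9^q+1)/2$, so that $\mu'\ge\mu/9$, and take $W=\lfloor\kappa c\mu'^2\rfloor$. Part (iii) also covers all smaller windows. ∎

According to (5), a window linear in $\mu$ suffices if a fixed loss in the erasure probability is acceptable. For a fixed BER tolerance, this loss is $O(\mu/W)$. The interval of erasure probabilities in (3) has length $\alpha\mu/W$, so this order is also optimal throughout the range of $W$ in (3).

The same codes have a sharp ML transition, although their base matrix is fixed.

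*Corollary 2:* Fix $\eta$ and $c$ as in Theorem 1, and let $q\to\infty$ with $M\ge\mu^2$. Then
$$\limsup P_b^{\rm ML}(\varepsilon)\le\eta\quad(\varepsilon<1/2),\qquad \liminf P_b^{\rm ML}(\varepsilon)\ge\varepsilon-3\eta\quad(\varepsilon>1/2).$$
For $\eta<1/8$, every limiting BER curve therefore has a jump at $\varepsilon=1/2$.

*Proof:* The function $h(\varepsilon)=P_b^{\rm ML}(\varepsilon)/\varepsilon$ is nondecreasing. Part (i) with $W=\lceil\mu^{7/4}\rceil$ gives $P_b^{\rm ML}\le\eta$ and $h\le3\eta$ at points tending to $1/2$ from below. For a self-dual code, the two recovery criteria of Section II imply $h(\varepsilon)+h(1-\varepsilon)=1$; see also [8]. ∎

## VI. Conclusion

For large $c$ and $\mu$, the worst-case window for near-ML BER performance has been shown to be of order $c\mu^2$ blocks. Hence the guarantee for the SWML decoder of [1] cannot be improved to a window linear in the memory, even for one fixed base matrix.

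The lower bound uses a large irregular base matrix and unoptimized constants, and it makes no claim about the particular codes simulated in [1]. It does not separate the FERs of the two decoders, since the constructed codes have codewords of bounded weight at every site. We have not determined whether small regular base matrices behave in the same way, or whether the upper limit on $M$ in Theorem 1(iii) can be removed.

## Appendix A

### Proof of Lemma 2

The constants are chosen in the order $\lambda$, $\theta$, $m_0$, and then $L$ is taken large for the given $m$. We show that every cluster forces one of two unlikely events. Either an accidental dependency occurs along its whole boundary, or complementing $F$ inside the boundary changes a concentrated quantity by a large amount.

**1) Hulls and their boundaries.** A *hull* is a finite nonempty connected set of sites whose complement has no finite component. The hull of a cluster is obtained by adding all finite components of its complement. It lies in $\Lambda$ and has the same span as the cluster.

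A *plaquette* is a four-cycle $v,\ v+a,\ v+a+a',\ v+a'$ with distinct $a,a'\in\{1,L,L^2\}$. Two edges are *adjacent* if they lie on a common plaquette. Their lower endpoints then differ by $0$, $\pm a$, $\pm a'$, or $\pm(a-a')$. A *contour* is a set of edges connected under this adjacency.

The complement of a hull $A$ has at most two components, since each of them contains a half-line. We claim that $\partial U$ is a contour for each such component $U$. The argument follows Timár [16].

Let $\Gamma$ be a maximal contour in $\partial U$. It meets every plaquette in an even number of edges. A closed walk and its translate by $1$ differ, modulo $2$, by a sum of plaquettes. Translating a closed walk far away from the finite set $\Gamma$ therefore shows that it meets $\Gamma$ an even number of times. Hence $\Gamma$ is the edge boundary of some set of sites. Both $U$ and $\mathbb Z\setminus U$ are connected and contain no edge of $\Gamma$, so $\Gamma=\partial U$. This proves the first of the following two properties.

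- (H1) The boundary of a hull is a union of at most two contours.
- (H2) If $|\partial A|\le k<L^2$, then $\partial A$ is a contour and $A$ has span at most $kL^2$. Moreover, for each $v\in A$, some edge of $\partial A$ has its lower endpoint in $\{v,\dots,v+k-1\}$.

For (H2), note that each residue class modulo $L^2$ is a two-way infinite path. If it meets $A$, it contributes at least two edges to $\partial A$. If the complement had two components, every class would meet $A$, which is impossible. If $v,\dots,v+k$ all belonged to $A$, then $k+1$ classes would meet $A$, which is also impossible. The span bound holds because the contour contains edges at both ends of $A$, and lower endpoints of adjacent edges differ by at most $L^2$.

**2) Complementation inside a hull.** For a finite set $A$, let $\mathcal C_A$ be the code formed by the bits in $A$ and the states on $\partial A$ of all valid assignments on $A$. It is self-orthogonal, as in Section III-B. Its dimension is
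$$(m/2-3t)|A|+t\left(3|A|+|\partial A|/2\right)=\left(m|A|+t|\partial A|\right)/2,$$
so it is self-dual.

Let $T(A,F)$ be the subcode of $\mathcal C_A$ whose bits are supported on $F$. Let $\rho(A,F)$ be the dimension of its restriction to the boundary states, so that $\dim T(A,F)=\dim K(A,F)+\rho(A,F)$. Write $F_A$ for the set of positions of $F$ in $A$. By (1),
$$\dim K(A,F)+\rho(A,F)-\dim K(A,F^{\rm c})=|F_A|-\frac{m|A|}2+\frac{t|\partial A|}2 . \tag{9}$$
Adding (9) to the same identity for $F^{\rm c}$ gives
$$\rho(A,F)+\rho(A,F^{\rm c})=t|\partial A|. \tag{10}$$

Let $F^A$ be obtained from $F$ by complementation at the sites of $A\cap\Lambda$. Define
$$g(F)=\dim K(\Lambda,F)-|F|/2,\qquad Z_A=g(F^A).$$
Changing one position of $F$ changes $g$ by $\pm1/2$.

Suppose that $A$ is the hull of a cluster of $F$. Every edge of $\partial A$ joins a site of the cluster to a site at which all words of $K(\Lambda,F)$ vanish. Thus
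$$K(\Lambda,F)=K(A,F)\oplus K(\Lambda\setminus A,F).$$
Also, $K(\Lambda,F^A)$ contains $K(A,F^{\rm c})\oplus K(\Lambda\setminus A,F)$. From (9) we obtain
$$Z_A-Z_\emptyset\ge\rho(A,F)-t|\partial A|/2 .$$

Call a finite set $A$ *degenerate* for $F$ if $\rho(A,F)<3t|\partial A|/4$ and, at every site of $A$ incident to $\partial A$, some word of $K(A,F)$ is nonzero. The hull of a cluster always has the second property. Therefore,
$$\text{the hull $A$ of a cluster is degenerate, or}\quad Z_A-Z_\emptyset\ge t|\partial A|/4. \tag{11}$$

**3) Degenerate sets are unlikely.** Fix $A$ and put $k=|\partial A|$. Assume that $j\le t/100$ and $\delta\le1/6$, which hold for large $m$ and $L$. We prove that
$$\Pr(A\text{ is degenerate})\le2^k\left(e^{-2t^2/m}\right)^{k/100}+2^k(240\lambda)^{k/100}. \tag{12}$$

Let $X$ be the set of sites of $A$ incident to $\partial A$, so that $|X|\le k$. Call a site *light* if it contains fewer than $m/2-t$ positions of $F$. By (2) and independence, the first term of (12) bounds the probability that $X$ has at least $k/100$ light sites.

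Suppose that there are fewer light sites and that $A$ is degenerate. Let $X'$ be the set of the other sites of $X$, and put $Q(F)=T(A,F^{\rm c})$. By (10), the restriction of $Q(F)$ to the boundary states at $X'$ has dimension at least
$$tk/4-6tk/100=0.19\,tk.$$
The bits determine the states, so the same bound holds for the restriction to the bits at $X'$.

For $v\in X'$, consider the words of $Q(F)$ that vanish at all smaller sites of $X'$, and let $r_v$ be the dimension of their restriction to $v$. Then $\sum_v r_v\ge0.19\,tk$.

This restriction is a subcode of $\mathcal B$ that vanishes on at least $m/2-t$ bits. If $r_v\ge5t+j$, imposing $5t$ further zeros would contradict (B2). Hence $r_v\le6t$. The sites with $r_v\le j$ contribute at most $0.01\,tk$ to the sum, so at least $0.03k$ sites have $r_v>j$.

A uniformly random word of $K(A,F)$ is nonzero at each of these sites with probability at least $1/2$. Consequently, for some $Y\subseteq X$ with $|Y|\ge k/100$, the following event $\mathcal E_Y$ occurs:

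- no site of $Y$ is light;
- for each $v\in Y$, the words of $Q(F)$ that vanish at the smaller sites of $Y$ have a restriction to $v$ of dimension greater than $j$;
- some $x\in K(A,F)$ is nonzero at every site of $Y$.

Now fix $Y$. For each $F\in\mathcal E_Y$, fix such a word $x$. Choose a position $i_v$ in the support of $x$ at each $v\in Y$, and put $F_0=F\setminus\{i_v:v\in Y\}$. By (B1), there are at least $(m/20)^{|Y|}$ choices.

We claim that a given $F_0$ arises from at most $(6t)^{|Y|}$ tuples $(i_v)$. Every $y\in Q(F_0)$ vanishes on $F_0$ and is orthogonal to $x$, whose boundary states are zero. Therefore,
$$\sum_{v\in Y}y(i_v)=0. \tag{13}$$

Recover the positions $i_v$ in decreasing order of $v$. Given $i_u$ for all $u>v$, consider the words $y\in Q(F_0)$ that vanish at the sites of $Y$ smaller than $v$ and satisfy $\sum_{u>v}y(i_u)=0$. This space is determined by the data already known. Since $Q(F_0)\supseteq Q(F)$, its restriction to $v$ has dimension at least $j$.

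That restriction vanishes on the positions of $F_0$ at $v$, of which there are at least $m/2-t-1$. By (13), it also vanishes at $i_v\notin F_0$. Property (B2) leaves at most $5t+1\le6t$ possibilities for $i_v$, which proves the claim.

The probability of $F$ is at most $2^{|Y|}$ times that of $F_0$. Double counting gives
$$(m/20)^{|Y|}\Pr(\mathcal E_Y)\le(12t)^{|Y|}.$$
A union bound over $Y$ completes the proof of (12).

**4) Coarse-graining.** From now on, $k$ is a power of two. Call $k$ *small* if $k<L^2/32$, and *large* otherwise. Let $\mathcal A_k$ be the family of hulls $A\subseteq\Lambda$ with $k/2<|\partial A|\le k$. For small $k$, we also require $A$ to contain a given site $v$.

Write each site as $v_1+Lv_2+L^2v_3$ with $0\le v_1,v_2<L$. The grid $[0,L)^2\times\mathbb Z$ is then a spanning subgraph of $\mathcal G$. At level $s\ge0$, partition it into *cells* with side lengths $\min(3^s,L)$, $\min(3^s,L)$, and $3^s$. A cell has volume $3^sa_s$, where $a_s=\min(9^s,L^2)$.

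Let $A_s$ be the union of the level-$s$ cells in which $A$ has a majority, so that $A_0=A$. A *face* of $A_s$ is a pair of neighboring cells of which exactly one lies in $A_s$. The finite set $A_s$ is determined by its faces.

Let $R$ be a box with sides at most $d$, and let $e(R)$ count the grid edges of $\partial A$ inside $R$. Join each ordered pair of sites of $R$ by the path that changes the coordinates in order. Each edge lies on at most $d|R|$ of these paths, so
$$|R\cap A|\,|R\setminus A|\le d\,|R|\,e(R). \tag{14}$$
Applying (14) to each cell gives $|A_s\triangle A|\le2\cdot3^sk$, and hence
$$|A_s\triangle A_{s+1}|\le8\cdot3^sk. \tag{15}$$

If $R$ is the union of the two cells of a face, the left side of (14) is at least $3|R|^2/16$. Hence $e(R)\ge3a_s/16$. An edge lies in at most six such boxes, so $A_s$ has at most $32k/a_s$ faces.

For small $k$, let $r$ be the least integer with $9^r>32k$. Then $r\le q$ and $3^r\le17\sqrt k$. For large $k$, let $r$ be the least integer with $3^rL^2>2w$. Then $r>q$. In both cases,
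$$A_r=\emptyset,\qquad 3^r\le6w/L^2. \tag{16}$$

Let $N_s$ be the number of different sets $A_s$ as $A$ ranges over a nonempty family $\mathcal A_k$. We claim that, for $s<r$,
$$\log N_s\le\begin{cases}C(s+1)\,k\,9^{-s},& s\le q,\\ C(r-s)\,k/L^2,& s>q.\end{cases} \tag{17}$$

First let $s\le q$, and put $p=\lfloor32k/9^s\rfloor\ge1$. For each face, mark an edge of $\partial A$ inside its two cells. The lower endpoint of this edge and one of six directions determine the face.

By (H1), $\partial A$ can be traversed by at most two walks through adjacent edges, of total length at most $2k$. Their starting points have at most $(32k)^C$ possibilities. For small $k$ this follows from (H2), and for large $k$ it follows from $w\le L^5$.

List the marks in the order in which they are visited, and pad the list to length $p$. The successive displacements, written as combinations of $1,L,L^2$, are given by $3p$ integers whose absolute values sum to at most $4k$. Thus
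$$N_s\le(32k)^C\,(p+1)\,7^p\,2^{3p}\binom{4k+3p}{3p}.$$
Here $p+1$ accounts for the division of the list between the two walks, and $7^p$ for the directions and the padding. Since $k/p\le9^s$, the first case of (17) follows.

For $s>q$, the cells are intervals of $3^sL^2$ sites. There are at most $3^{r-s}+3$ possible locations for each of the at most $32k/L^2$ faces. This proves the second case.

**5) Concentration.** Let $A$ and $A'$ be distinct finite sets, and condition on $F$ outside $A\triangle A'$. Then $F^A$ and $F^{A'}$ agree outside $A\triangle A'$. Inside it, they have product distributions whose marginals differ by $2\delta$. By coupling, the conditional means of $Z_A$ and $Z_{A'}$ differ by at most $\delta m|A\triangle A'|$. One position changes $Z_A-Z_{A'}$ by at most $1$, so (2) gives
$$\Pr\big(Z_A-Z_{A'}\ge\delta m|A\triangle A'|+u\big)\le\exp\left(-\frac{2u^2}{m|A\triangle A'|}\right).$$

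Apply this inequality and (15) to all possible pairs $(A_s,A_{s+1})$. For $\tau>0$, with probability at least $1-e^{-\tau}$, we have for all $A\in\mathcal A_k$ and all $s<r$ that
$$Z_{A_s}-Z_{A_{s+1}}\le8\delta m3^sk+\sqrt{4m3^sk\,\big(\log(N_sN_{s+1})+r-s+\tau\big)} .$$

Sum over $s$ and use (17). The entropy terms of the levels $s\le q$ involve the convergent series $\sum_s\sqrt{(s+1)3^{-s}}$. Each remaining sum is bounded by a constant times its last term. Since $\sqrt{3^rk}\le Ck(1+3^{r/2}/L)$ for both small and large $k$, we obtain
$$Z_A-Z_\emptyset\le C\left[\delta m3^rk+k\sqrt m\left(1+\frac{3^{r/2}}{L}\right)+\sqrt{m3^rk\tau}\right].$$

Take $\tau=200\theta mk/3^r$. By (16) and the assumptions on $w$ and $\delta$, the right side is at most $Cmk(\sqrt\theta+m^{-1/2})$. This is at most $tk/10$ when $\theta$ is small in terms of $\lambda$ and $m$ is large. Therefore,
$$\Pr\left(\max_{A\in\mathcal A_k}(Z_A-Z_\emptyset)>\frac{tk}{10}\right)\le\begin{cases}\exp(-\theta m\sqrt k),&k\text{ small},\\ \exp(-32\theta mkL^2/w),&k\text{ large}.\end{cases} \tag{18}$$
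The sum of (18) over all large powers of two is at most $2\exp(-\theta mL^4/w)\le2e^{-1/\theta}$.

**6) Completion of the proof.** By (17), $|\mathcal A_k|=N_0\le e^{Ck}$. In view of (12), we can choose $\lambda$ small and then $m$ large so that
$$\Pr(\text{some }A\in\mathcal A_k\text{ is degenerate})\le(\eta/10)^k. \tag{19}$$

If $v$ belongs to a cluster, then by (11) the event in (18) or the event in (19) occurs for some $k$. The total probability is at most
$$\sum_k(\eta/10)^k+\sum_ke^{-\theta m\sqrt k}+2e^{-1/\theta}.$$
This is at most $\eta$ for small $\theta$ and large $m$, which proves (a).

For (b), suppose that $F\cup\{i\}$ has a cluster of span at least $w/10$, and let $A$ be its hull. By (H2), the corresponding $k$ is large or satisfies $k\ge w/(10L^2)$. In either case, $k\ge L^{1.4}/10$ when $L$ is large.

Adding $i$ changes $Z_A-Z_\emptyset$ by at most $1$, and $tk/8-1>tk/10$. Hence, by (11), either the event in (18) occurs for $F$ itself, or $A$ is degenerate for $F\cup\{i\}$. For a fixed $i$, the set $F\cup\{i\}$ is distributed as $F$ conditioned on containing $i$, so (19) holds for it with an extra factor $2$.

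Summing over the $w$ choices of $v$ and the $mw$ choices of $i$, we bound the failure probability by
$$2e^{-\theta mL^4/w}+\sum_{k\ge L^{1.4}/10}\left(w\,e^{-\theta m\sqrt k}+2mw^2(\eta/10)^k\right).$$
For large $L$, the sum is at most $\exp(-L^{0.65})$. This is less than $\exp(-\theta mL^4/w)$ because $w\ge L^{3.4}$. Part (b) follows. ∎

## Appendix B

### Proof of Theorem 1

Apply Lemma 2 with $\eta/2$ in place of $\eta$, and use the code of Section III with $m=c/2$. Put
$$\alpha=\theta/20,\qquad J=\lceil2/(\alpha\eta)\rceil .$$
Choose $\kappa\le\theta^2/(2J)$ so small that $3e^{-\alpha/\kappa}\le\eta/2$ and $e^{\alpha/\kappa}\ge2/\kappa$. The last condition makes the range of $M$ in (iii) nonempty.

We have $\mu\le L^2$ and $c\mu^2\le mL^4$. Also, $W\ge L^{3.4}$ for large $q$. Hence Lemma 2 applies to intervals of $10W$ sites and of $2JW$ sites, and both satisfy $w+L^2\le2M$.

Let $\mathcal R_i$ be the event that some word of $K(\Lambda,F\cup\{i\})$ is nonzero at $i$. It is independent of whether $i\in F$. If it occurs and $i\in F$, then the site of $i$ belongs to a cluster. Thus Lemma 2(a) gives
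$$\Pr(\mathcal R_i)\le\eta. \tag{20}$$

*Part (i).* Consider the functions $h_0$ and $h_1$ from the proof of Theorem 2, for a window of $JW$ blocks. Let $F$ be the set of erased positions at erasure probability $1/2$. Then (20) gives $h_0(1/2)\le\eta$. By (7), (8), and $1/2-\varepsilon\ge\alpha\mu/W$,
$$P_b^{\rm ML}(\varepsilon)\le\frac12\left(\eta+\frac{2}{\alpha J}\right)\le\eta .$$

*Part (ii).* From now on, let $F$ be the set of unerased positions, and let $w=10W$. The density of $F$ is $1/2+\delta$, where $\delta\le2\alpha\mu/W\le\theta L^2/w$.

A decoder of radius $W$ can recover an erased bit $i$ only if some dual codeword is nonzero at $i$, is supported on $F\cup\{i\}$, and lies within $W$ blocks of $i$. Since the code is self-dual, this implies $\mathcal R_i$ for an interval $\Lambda$ centered at $i$. By (20), the probability that $i$ is erased and such a word exists is at most $\varepsilon\eta\le\eta/2$.

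*Part (iii).* Choose at most $M/W$ intervals of $10W$ sites so that any $4W$ consecutive sites lie in one of them. By Lemma 2(b), the probability that some $F\cup\{i\}$ has a cluster of span at least $W$ in one of these intervals is at most
$$\frac{3M}{W}\,e^{-2\alpha c\mu^2/W}\le3e^{-\alpha/\kappa}\le\frac\eta2 .$$
Suppose that there is no such cluster.

Call an erased bit $i$ *local* if some codeword supported on $F\cup\{i\}$ is nonzero at $i$ and lies at distance less than $W$ sites from $i$. We show by induction that every recovered bit is local.

Let $i$ be recovered by a dual codeword $x$ supported on $2W$ consecutive sites. The other erased positions in the support of $x$ were recovered earlier, so they are local. Add their local codewords to $x$. The result is a codeword that is supported on $F\cup\{i\}$, is nonzero at $i$, and lies within $4W$ consecutive sites.

This word lies in one of the chosen intervals. Its restriction to the cluster containing $i$ is again a codeword, and that cluster has span less than $W$. Hence $i$ is local.

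By the calculation in part (ii), a bit is erased and local with probability at most $\eta/2$. The expected fraction of recovered bits is therefore at most $\eta$. Both BP steps and window steps are recoveries of the kind just considered. ∎

## Appendix C

### Proof of Theorem 3

Keep the notation $N=Wc$ and $\sigma=\mu(c-b)$. Put
$$J=\left\lfloor\frac{W-1}{2\mu}\right\rfloor\ge\frac{W}{4\mu},\qquad\delta=\frac\tau J,\qquad\varepsilon'=(1-\delta)\varepsilon,\qquad z=\frac{\delta\sqrt N}{1-\varepsilon}.$$
The assumption on $W$ gives $\delta\le z\le\eta/(4\sqrt\tau)$.

For a window $I_0$, define $I_0\supset I_1\supset\dots\supset I_J$ by repeatedly removing $\mu$ blocks at each end. The interval $I_J$ is nonempty. Let $X_l$ be the event that some solution of the equations of the $l$-th window is supported on the erasures and is nonzero on its interval $I_J$. If SWML decoding fails, then $X=\bigcup_lX_l$ occurs.

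We first bound the probability of $X$ at $\varepsilon'$. Let $E$ be an erasure set with parameter $\varepsilon$. Obtain $E'$ by deleting each of its elements independently with probability $\delta$. Condition on a set $E$ that ML decoding corrects, and fix a window.

Let $U_0$ be the space of window solutions supported on $E$. By (6), $\dim U_0\le2\sigma$. Obtain $U_{a+1}$ by taking the vectors of $U_a$ that vanish on the deleted positions in $I_a\setminus I_{a+1}$ and restricting them to $I_{a+1}$.

Every check that meets $I_{a+1}$ is a window equation contained in $I_a$. A vector of $U_a$ that vanishes on $I_a\setminus I_{a+1}$ therefore extends by zeros to a codeword supported on $E$, and so it is zero. Thus $U_a$ has an information set among the positions of $E$ in $I_a\setminus I_{a+1}$.

Each of these positions is deleted with probability $\delta$, independently of $U_a$. Hence ${\rm E}\dim U_{a+1}\le(1-\delta)\,{\rm E}\dim U_a$. If $X_l$ occurs for $E'$, then $U_J\ne0$. A union bound over the windows gives
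$$\Pr\nolimits_{\varepsilon'}(X)\le P_e^{\rm ML}(\varepsilon)+2\sigma Me^{-\tau}. \tag{21}$$

It remains to return from $\varepsilon'$ to $\varepsilon$. Consider a pattern of $\nu$ erasures in one window. The logarithm of the ratio of its probabilities at $\varepsilon'$ and at $\varepsilon$ is
$$\nu\log(1-\delta)+(N-\nu)\log\left(1+\frac{\delta\varepsilon}{1-\varepsilon}\right)\ge-\frac{\delta(\nu-\varepsilon N)}{1-\varepsilon}-z^2 .$$
By (2), $\nu\le\varepsilon N+\sqrt{N\tau}$ except with probability at most $e^{-\tau}$. For such $\nu$, the right side is at least $-z\sqrt\tau-z^2\ge-\eta/2$.

Let $X_l'=X_l\setminus\bigcup_{i<l}X_i$. Once the pattern in the $l$-th window is fixed, this event is decreasing in the erasures outside that window. Lowering the erasure probability outside the window can therefore only increase its probability. It follows that
$$\Pr\nolimits_{\varepsilon'}(X_l')\ge e^{-\eta/2}\left(\Pr\nolimits_\varepsilon(X_l')-e^{-\tau}\right).$$
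Sum over $l$ and apply (21). The theorem follows from $e^{\eta/2}\le1+\eta$ and $(2\sigma+1)M\le3\mu n$. ∎
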